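# Size-Independent Limits of Semi-dual Adversarial Neural Optimal Transport Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial solvers for semi-dual optimal transport (OT) train two networks, a potential and a map. Their generalization error was recently bounded by Rademacher complexities. This gives the rate $N^{-1/2}+M^{-1/2}$ in the numbers of source and target samples, with constants that depend on the networks. We determine what remains of this guarantee when the potential is a norm-bounded input convex network and the constants may depend on neither width nor dimension. Such networks have complexity $O(N^{-1/2})$, yet we prove that the worst-case rate of the solver is $N^{-1/3\pm o(1)}+M^{-1/2}$. The Rademacher bound itself, optimized over all classes of maps, is $N^{-1/4\pm o(1)}$, while an estimator that retrains at each test point attains $N^{-1/2}+M^{-1/2}$. The lower bounds come from convex networks with one hidden layer whose Legendre transforms decode an error-correcting code stored in the weights.

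## 1 Introduction

Neural OT solvers are used for domain translation, generative modeling and the analysis of biological data. A popular family of them solves the semi-dual problem as a game between a potential and a transport map (Makkuva et al., 2020; Rout et al., 2022). Tarasov et al. (2025) gave the first statistical analysis of this game. For strongly convex potentials built from input convex neural networks (ICNNs), they bound the squared error of the learned map by $\varepsilon+O(N^{-1/2})+O(M^{-1/2})$, where $\varepsilon$ collects the approximation errors. They leave lower bounds open.

The hidden constants depend on $\varepsilon$, the dimension and the map network. One may hope to remove this dependence, since norm-bounded networks have complexity $O(N^{-1/2})$ in every width and dimension (Neyshabur et al., 2015; Golowich et al., 2018). A size-independent guarantee would suit practice, where parameters often outnumber samples. We show that such a guarantee exists, but with a different exponent.

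**Contributions.** *First*, we construct shallow ICNNs of unit norm whose transport maps shatter $n$ points with margin $n^{-1/6-o(1)}$ (Theorem 4.1). The networks themselves can do so only with margin $O(n^{-1/2})$. *Second*, we find the best value that the bound of Tarasov et al. can take (Theorem 4.2). *Third*, we prove matching lower and upper bounds on the error of the solver (Theorems 4.3, 4.4), and show that a different estimator does better (Proposition 4.6). The worst-case dependence on the number of source samples is as follows, and each exponent is sharp.

| Quantity | Size-independent rate |
|---|---|
| Rademacher bound, with the best class of maps | $N^{-1/4\pm o(1)}$ |
| Error of the solver, with exact best responses | $N^{-1/3\pm o(1)}$ |
| Error of the best estimator | $N^{-1/2}$ |

**Notations.** $\mathcal X,\mathcal Y\subset\mathbb R^D$ are the centered Euclidean balls of radii $1$ and $2$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_p$ for the norm of $L^2(p)$, and $z_+=\max(z,0)$. The Rademacher complexity is $\mathcal R_{p,N}(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\frac1N\sum_i\sigma_ig(x_i)$, with independent $x_i\sim p$ and random signs $\sigma_i$. Constants $C_K$ and all $o(1)$ terms may depend on the depth $K$, but never on the dimension, the widths or the distributions. Estimators are assumed measurable.

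## 2 Background and object of study

**Semi-dual minimax OT.** Let $p,q$ be probability measures on $\mathcal X,\mathcal Y$ with an optimal plan for the quadratic cost that is induced by a map $T^*$. Put
$$\mathcal L(\varphi,T)=\int[\langle x,T(x)\rangle-\varphi(T(x))]\,dp+\int\varphi\,dq .$$
By duality, $\min_\varphi\max_T\mathcal L=\mathcal L^*:=\int\langle x,T^*(x)\rangle\,dp$. The empirical objective $\widehat{\mathcal L}$ replaces $p,q$ by the empirical measures $\hat p,\hat q$ of independent samples of sizes $N,M$.

**Norm-bounded ICNNs.** Fix $K\ge2$ and write $\tilde y=(y,1)$. The class $\mathcal N_K$ consists of the scalar functions $f=z_K$, where $z_0=0$ and
$$z_l=(W_lz_{l-1}+A_l\tilde y)_+,\qquad W_l\ge0\text{ entrywise},\qquad\|W_l\|_F\le1,\qquad\sum_{l=1}^K\|A_l\|_F\le1 .$$
The widths are arbitrary. Each $f\in\mathcal N_K$ is convex and $1$-Lipschitz, and $0\le f\le3$ on $\mathcal Y$. We call $f$ *shallow* if
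$$f(y)=\sum_j\langle a_j,\tilde y\rangle_+,\qquad\sum_j|a_j|\le1 .\tag{1}$$
Shallow networks lie in every $\mathcal N_K$: give $A_1$ the rows $a_j/\sqrt{|a_j|}$ and $W_2$ the entries $\sqrt{|a_j|}$.

Following Tarasov et al., with strong convexity parameter $\beta=1$, the potential of $f$ is $\varphi_f=\frac12|\cdot|^2+f$. We abbreviate $\mathcal L(f,T)=\mathcal L(\varphi_f,T)$ and $\mathcal L(f)=\max_T\mathcal L(f,T)$, and likewise for $\widehat{\mathcal L}$.

**Best responses.** Let $\mathsf{env}_f(x)=\min_y\{\frac12|y-x|^2+f(y)\}$, and let $T_f(x)$ be the minimizer. Both are $1$-Lipschitz in $x$, and $T_f(\mathcal X)\subset\mathcal Y$. The Legendre transform of $\varphi_f$ is $\frac12|x|^2-\mathsf{env}_f$, and $T_f$ maximizes $\mathcal L(f,\cdot)$ and $\widehat{\mathcal L}(f,\cdot)$. Strong convexity gives
$$G_f(x,y):=\tfrac12|y-x|^2+f(y)-\mathsf{env}_f(x)\ \ge\ \tfrac12|y-T_f(x)|^2,\tag{2}$$
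and the two duality gaps are
$$\mathcal L(f)-\mathcal L(f,T)=\int G_f(x,T(x))\,dp,\qquad\mathcal L(f)-\mathcal L^*=\int G_f(x,T^*(x))\,dp .\tag{3}$$

The map $T_f$ solves a parametric quadratic program and is continuous and piecewise affine. It is therefore exactly a ReLU network (Arora et al., 2018). For $\mathcal F\subset\mathcal N_K$ we put $\mathcal T_{\mathcal F}=\{T_f:f\in\mathcal F\}$. A pair $(p,q)$ is *realizable in $\mathcal F$* if $q=(T_f)_\#p$ for some $f\in\mathcal F$. In that case $T^*=T_f$.

**Object of study.** Let $\mathcal T$ be a class of maps $\mathcal X\to\mathcal Y$. A pair $(\hat f,\hat T)\in\mathcal F\times\mathcal T$ is a *$\delta$-solution* if
$$\sup_{T\in\mathcal T}\widehat{\mathcal L}(\hat f,T)\le\inf_{f\in\mathcal F}\sup_{T\in\mathcal T}\widehat{\mathcal L}(f,T)+\delta,\qquad\widehat{\mathcal L}(\hat f,\hat T)\ge\sup_{T\in\mathcal T}\widehat{\mathcal L}(\hat f,T)-\delta .$$
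Here $\delta$ may depend on the data. The solution is *exact* if $\delta=0$. For exact solutions, Theorems 4.1 and 4.2 of Tarasov et al. give
$$\mathbb E\|\hat T-T^*\|_p^2\le4\mathcal E^A_{Out}+12\mathcal E^A_{In}+32\mathcal R_{p,N}(\mathcal H)+32\mathcal R_{q,M}(\mathcal F),\tag{4}$$
where $\mathcal H=\{x\mapsto\langle x,T(x)\rangle-\varphi_f(T(x)):f\in\mathcal F,\ T\in\mathcal T\}$ and
$$\mathcal E^A_{Out}=\inf_{f\in\mathcal F}\mathcal L(f)-\mathcal L^*,\qquad\mathcal E^A_{In}=\sup_{f\in\mathcal F}\inf_{T\in\mathcal T}\,[\mathcal L(f)-\mathcal L(f,T)].$$
We ask how small each side of (4) can be, uniformly in the width and the dimension.

## 3 Related Works

**Non-minimax semi-dual OT.** Hütter and Rigollet (2021), Divol et al. (2025) and Ding et al. (2024) derive rates for estimators that compute the Legendre transform exactly, including estimators with neural potentials. The standard way to control the transformed class uses the fact that the transform does not increase uniform distances (Hundrieser et al., 2024; Wang and Goldfeld, 2024). It needs a cover of the potentials on their whole domain, whose size grows with $D$. Lower bounds for all estimators, in other models, appear in Hütter and Rigollet (2021), Pooladian et al. (2023) and Balakrishnan (2026). By Proposition 4.6, no bound of that kind can give our exponent $1/3$.

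**Minimax semi-dual OT.** Makkuva et al. (2020) and Rout et al. (2022) control the error by duality gaps, and (4) builds on their approach. Recent works study degenerate saddle points and spurious inner solutions (Selitskiy and Millard, 2026; Chu et al., 2026). In our setting the pointwise inner problem has a unique solution, and the obstruction is statistical. We know of no earlier lower bound that separates these solvers from the Rademacher rate of their potential class.

**Learning theory and coding.** Our proofs borrow several ideas.

- Magen and Shamir (2023) use low-rank truncation for size-independent upper bounds. They also store labels in a first layer and read them with a fixed Lipschitz function, which need not be a network of small norm.
- Passing from Rademacher complexity to uniform covers through shattering follows Srebro et al. (2010) and Foster and Rakhlin (2019).
- Gaps between proper and improper learning are known in classification (Daniely and Shalev-Shwartz, 2014; Montasser et al., 2019). V. Feldman (2016) uses codes to defeat empirical minimization in convex optimization.
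- Our decoder is a linear programming relaxation (J. Feldman et al., 2005) of a product code (Elias, 1954). Its dual certificate is supported on a tree, in the spirit of Arora et al. (2009).

The new step is to fit both the code and its decoder into a convex network of unit norm with one hidden layer.

## 4 Theoretical Results

We first present the networks behind the lower bounds (§4.1). We then treat the right-hand side of (4) (§4.2), its left-hand side (§4.3) and general estimators (§4.4). All proofs are in Appendix A.

### 4.1 A Family of Hard Networks

**Theorem 4.1** (Shattering by transport maps). *For every large $n$ there are a dimension $D\le n^{2/3+o(1)}$, a margin $\gamma_n\ge n^{-1/6-o(1)}$, a set $\Omega$ of size $n$, points $y_\omega,x_{\omega,0},x_{\omega,1}\in\mathbb R^D$ $(\omega\in\Omega)$ of norm at most $3/4$, and shallow networks $f_\circ$ and $f_b$ $(b\in\{0,1\}^\Omega)$ of width at most $n^{1+o(1)}$ with the following properties. Write $T_b=T_{f_b}$. For all $b$, $\omega$ and $\iota\in\{0,1\}$:*

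*(a) $f_b(y_\omega)=f_\circ(y_\omega)=0$;*

*(b) if $b_\omega=\iota$, then $T_b(x_{\omega,\iota})=y_\omega$;*

*(c) if $b_\omega\ne\iota$, then $f_\circ(T_b(x_{\omega,\iota}))\ge\gamma_n$, and hence $|T_b(x_{\omega,\iota})-y_\omega|\ge\gamma_n$;*

*(d) $\langle x_{\omega,\iota}-y_\omega,\,y_{\omega'}-y_\omega\rangle<0$ for all $\omega'\ne\omega$.*

A forward pass through a network of unit norm cannot read $n$ bits with margin above $O(n^{-1/2})$. The inner problem can, because the place where it evaluates $f_b$ depends on $b$. We store an encoding of $b$ in some neurons and let the others penalize violated decoding constraints. The input then has a direction of free movement exactly when the queried bit is wrong, and the inner optimization finds that direction.

### 4.2 The Limit of the Rademacher Bound

Enlarging $\mathcal T$ decreases $\mathcal E^A_{In}$ and increases $\mathcal R_{p,N}(\mathcal H)$. The next theorem determines this trade-off over all architectures for the map.

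**Theorem 4.2** (Cost of inner approximation). *Let $\mathcal F=\mathcal N_K$ and let $\varepsilon>0$ be small.*

*(i) There are $D$ and $p$ such that every class $\mathcal T$ of measurable maps with $\mathcal E^A_{In}\le\varepsilon$ satisfies*
$$\mathcal R_{p,N}(\mathcal H)\ge\varepsilon^{-1+o(1)}N^{-1/2}\quad\text{for all }N\ge\varepsilon^{-4},$$
*where $o(1)\to0$ as $\varepsilon\to0$.*

*(ii) For all $D$ and $p$ there is a class $\mathcal T$ of ReLU networks with $\mathcal E^A_{In}\le\varepsilon$ and*
$$\mathcal R_{p,N}(\mathcal H)\le\varepsilon^{-1}N^{-1/2+o(1)}\quad\text{for all }N\ge\varepsilon^{-4}.$$

*Taking $\varepsilon=N^{-1/4}$ gives $\ \sup_{D,p}\inf_{\mathcal T}\,[\mathcal E^A_{In}+\mathcal R_{p,N}(\mathcal H)]=N^{-1/4\pm o(1)}$.*

Thus a guarantee $\varepsilon+C(\varepsilon)N^{-1/2}$ derived from (4) needs $C(\varepsilon)\ge\varepsilon^{-1+o(1)}$, even though the norm of the potentials stays fixed.

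### 4.3 Bounds on the Generalization Error

Part of this loss belongs to the solver itself.

**Theorem 4.3** (Lower bound). *For every large $N$ there is a dimension $D\le N^{2/3+o(1)}$ in which the following hold for all $M$.*

*(i) There are a finite class $\mathcal F$ of shallow networks and a target $q$ with this property. For every estimator $\hat f$ with values in $\mathcal F$, even one that knows $q$, some pair $(p,q)$ realizable in $\mathcal F$ has*
$$\mathbb E\|T_{\hat f}-T^*\|_p^2\ge N^{-1/3-o(1)} .$$

*(ii) Let $\mathcal F=\mathcal N_K$ and $\mathcal T\supset\mathcal T_{\mathcal F}$. For some realizable pair there is a $\delta$-solution with $\mathbb E\delta\le C_K(N^{-1/2}+M^{-1/2})$ and $\|\hat T-T^*\|_p^2\ge N^{-1/3-o(1)}$. It has the same empirical value as the true potential and map.*

In part (i), take $\mathcal T=\mathcal T_{\mathcal F}$. Both approximation errors then vanish, and the lower bound applies to the solver with any tie-breaking rule or regularizer. If $\mathcal T$ is larger, it applies to the exact solution $(\hat f,T_{\hat f})$. For an arbitrary $\mathcal T$, (2) and (3) still give $\mathbb E\mathcal L(\hat f)-\mathcal L^*\ge N^{-1/3-o(1)}$, so a bound by the sum of the duality gaps cannot certify a better rate.

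The exponent is attained at every fixed depth.

**Theorem 4.4** (Upper bound). *Let $\mathcal F\subset\mathcal N_K$ and $\mathcal T=\mathcal T_{\mathcal F}$. For all $D,p,q$, every $\delta$-solution satisfies*
$$\mathbb E\|\hat T-T^*\|_p^2\le4\mathcal E^A_{Out}+12\,\mathbb E\delta+N^{-1/3+o(1)}+C_KM^{-1/2}.$$

**Remark 4.5.** Tarasov et al. work with densities. In Theorems 4.2(i) and 4.3(i), the measures can be taken absolutely continuous with a $1$-strongly convex optimal potential. Realizability is then replaced by $\mathcal E^A_{Out}\le\zeta$, for any prescribed $\zeta>0$.

### 4.4 Comparison with General Estimators

The slow rate is the price of using one potential for all test points. Fix a rule that returns a $\delta$-minimizer of $\widehat{\mathcal L}(f)$ over $\mathcal F$, for a constant $\delta$, and is symmetric in the source points. Given a test point $x$, add it to the source sample, run the rule to get $\hat f_x$, and set $\tilde T(x)=T_{\hat f_x}(x)$.

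**Proposition 4.6** (Retraining at the test point). *For every $\mathcal F\subset\mathcal N_K$,*
$$\mathbb E\|\tilde T-T^*\|_p^2\le2\mathcal E^A_{Out}+2\delta+C_K(N^{-1/2}+M^{-1/2}).$$
*Conversely, there is a class of two shallow networks on $\mathbb R$ for which every estimator has error at least $c(N^{-1/2}+M^{-1/2})$ on some realizable pair, where $c>0$ is absolute.*

The first claim uses the leave-one-out argument (Haussler et al., 1994). The second uses a mass imbalance, as in Pooladian et al. (2023). Combining the second claim with Theorems 4.3(i) and 4.4 gives the rate of the solver.

**Corollary 4.7.** *Consider exact solutions with $\mathcal T=\mathcal T_{\mathcal F}$ and any tie-breaking rule. The supremum of their generalization error over all dimensions, all $\mathcal F\subset\mathcal N_K$ that admit exact solutions, and all realizable pairs lies between $N^{-1/3-o(1)}+cM^{-1/2}$ and $N^{-1/3+o(1)}+C_KM^{-1/2}$.*

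## 5 Discussion

Bounds on the norms of the potential suffice for a semi-dual solver with exact best responses to generalize in any dimension. The two samples play different roles, however. In the worst case, error $\varepsilon$ takes about $\varepsilon^{-2}$ target points and $\varepsilon^{-3}$ source points, because only the source points pass through the Legendre transform.

*Limitations.* Our bounds match up to factors $N^{o(1)}$. The lower bound for all solutions uses a subclass of the norm ball. For the full ball it covers solutions whose optimization error is of the order of the sampling error, and the rate of the exact minimizer remains open. We treat ReLU activations and multimodal distributions. Smooth activations of fixed curvature, or a Poincaré inequality for $p$, may permit faster rates.

## A Proofs

The appendix is organized as follows.

- §A.1 constructs the networks of Theorem 4.1.
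- §A.2 derives the lower bounds: Theorems 4.2(i) and 4.3, and Remark 4.5.
- §A.3 proves a covering lemma and Theorem 4.4.
- §A.4 proves Theorem 4.2(ii), and §A.5 proves Proposition 4.6.

We repeatedly use symmetrization: $\mathbb E\sup_{g\in\mathcal G}\pm\int g\,d(p-\hat p)\le2\mathcal R_{p,N}(\mathcal G)$ for either sign. We also use the identity
$$\widehat{\mathcal L}(f)=\int G_f(x,T^*(x))\,d\hat p+\int f\,d(\hat q-T^*_\#\hat p)+\text{const},\tag{5}$$
where the constant does not depend on $f$. Note that $T^*_\#\hat p$ is the empirical measure of a sample from $q$.

The next lemma is the peeling bound of Neyshabur et al. (2015), with skip connections.

**Lemma A.1.** *For any points $y_1,\dots,y_n$ of norm at most $2$, in any dimension, $\mathbb E_\sigma\sup_{f\in\mathcal N_K}|\sum_i\sigma_if(y_i)|\le C_K\sqrt n$.*

*Proof.* Let $\mathcal G_l$ consist of the functions $\langle w,z_{l-1}\rangle+\langle a,\tilde y\rangle$ with $|w|^2+|a|^2\le1$, where $z_{l-1}$ comes from any admissible network. Put $R_l=\mathbb E\sup_{g\in\mathcal G_l}|\sum_i\sigma_ig(y_i)|$, so that $R_1\le\sqrt{5n}$.

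The squared row norms of $(W_l,A_l)$ sum to at most $2$. By homogeneity, $|\sum_i\sigma_iz_l(y_i)|\le\sqrt2\sup_{g\in\mathcal G_l}|\sum_i\sigma_ig(y_i)_+|$. The contraction inequality then gives $\mathbb E\sup|\sum_i\sigma_iz_l(y_i)|\le2\sqrt2R_l$. Hence $R_{l+1}\le2\sqrt2R_l+\sqrt{5n}$, and the claim follows by induction. ∎

### A.1 Proof of Theorem 4.1

Let $k\ge16$ be a power of two and let $m\ge4$. Both are chosen in Step 6. Put
$$\Delta=16k,\qquad L=\Delta^m,\qquad\Omega=[L^2]\times[k]^m,$$
and write $\omega=(i,j_1,\dots,j_m)$.

*Step 1: a short code.* By Hoeffding's inequality, a Hamming ball of radius $2k$ contains at most a fraction $e^{-k}$ of $\{0,1\}^{8k}$. Greedy selection therefore gives $2^k$ words at pairwise distance at least $2k$. Append to each word its complement. This defines a code $\mathcal C:\{0,1\}^k\to\{0,1\}^\Delta$ whose zero sets $Z(v)=\{a:\mathcal C(v)_a=0\}$ satisfy
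$$|Z(v)|=8k,\qquad|Z(v)\setminus Z(v')|\ge2k\quad(v\ne v').\tag{6}$$

*Step 2: encoding $b$.* Consider the tree whose nodes are the words $\alpha$ over $[\Delta]$ of length $|\alpha|\le m$. Its root is $\emptyset$, and the children of $\alpha$ are the words $\alpha a$. Given $b\in\{0,1\}^\Omega$, define labels $c_\alpha(i,j_{|\alpha|+1},\dots,j_m)\in\{0,1\}$ by $c_\emptyset=b$ and, for $|\alpha|=\ell-1$,
$$\big(c_{\alpha a}(i,j_{\ell+1},\dots,j_m)\big)_{a\in[\Delta]}=\mathcal C\Big(\big(c_\alpha(i,j,j_{\ell+1},\dots,j_m)\big)_{j\in[k]}\Big).$$
Regard each label as a function of $\omega$. Then:

- the root has label $b_\omega$;
- the label of a leaf depends only on $i$;
- for $|\alpha|=\ell-1$, the labels of the children of $\alpha$ form a codeword $\mathcal C(v)$ with $v_{j_\ell}=c_\alpha(\omega)$.

*Step 3: the decoder.* Introduce variables $\xi\in\mathbb R^{L^2}$, $s\in\mathbb R^{m\times k}$ and $t=(t_\alpha)$, with one $t_\alpha$ per node. Let $h\in\{\pm1\}^{L^2}$ be uniform on the rows of a Hadamard matrix and their negatives. Such a matrix exists because $L^2$ is a power of two. We have $\mathbb Eh=0$ and $\mathbb Ehh^\top=I$. Define
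$$\begin{aligned}P_b(\xi,s,t)={}&\sum_{\ell=1}^m\frac1{(2k)^{\ell-1}}\sum_{|\alpha|=\ell-1}\ \sum_{(v,j):\,v_j=0}\Big(t_\alpha-\frac1{2k}\sum_{a\in Z(v)}t_{\alpha a}+s_{\ell,j}-1\Big)_+\\&+\frac1{(2k)^m}\sum_{|\alpha|=m}2\,\mathbb E_h\Big(t_\alpha+\sum_{i':\,c_\alpha(i')=0}h_{i'}\xi_{i'}-1\Big)_+,\end{aligned}$$
where $v\in\{0,1\}^k$ and $j\in[k]$.

Let $\xi^\omega$ be the indicator vector of $i$, and $s^\omega$ that of $\{(\ell,j_\ell):\ell\le m\}$. Write $c(\omega)=(c_\alpha(\omega))_\alpha$. We claim that
$$P_b\big(\xi^\omega,s^\omega,\theta c(\omega)\big)=0\qquad\text{for all }\theta\in[0,1],\tag{7}$$
and that, if $b_\omega=0$, then for all $(\xi,s,t)$
$$P_b(\xi,s,t)\ \ge\ t_\emptyset+\sum_{\ell=1}^m4^{\ell-1}(s_{\ell,j_\ell}-1)+4^m(\xi_i-1).\tag{8}$$

To prove (7), we check that every neuron has a nonpositive argument. For a neuron $(\alpha,v,j)$ in the first line, this is clear if $j\ne j_\ell$ or $c_\alpha(\omega)=0$. Otherwise the children of $\alpha$ carry a codeword $\mathcal C(v')$ with $v'_j=1$. Then $v'\ne v$, and (6) gives $\frac1{2k}\sum_{a\in Z(v)}t_{\alpha a}\ge\theta=t_\alpha$. At a leaf, the argument is $h_i-1$ if the label is $0$, and $\theta-1$ if it is $1$.

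To prove (8), call a node *blocked* if it and all its ancestors have label $0$ at $\omega$. The root is blocked, and by (6) there are exactly $(8k)^\ell$ blocked nodes at depth $\ell$.

At a blocked node $\alpha$ of depth $\ell-1<m$, the children carry some $\mathcal C(v)$ with $v_{j_\ell}=0$. Its blocked children are the $\alpha a$ with $a\in Z(v)$. Keep the neuron $(\alpha,v,j_\ell)$ and use $z_+\ge z$. At a blocked leaf, use $2z_+\ge(1+h_i)z$ to get
$$2\,\mathbb E_h(\cdots)_+\ge t_\alpha+\xi_i-1 .$$
Discard all other neurons and add up. For each blocked $\alpha\ne\emptyset$, the variable $t_\alpha$ appears once with coefficient $(2k)^{-|\alpha|}$ and once with the opposite coefficient. Since $(8k)^\ell/(2k)^\ell=4^\ell$, what remains is (8).

*Step 4: scaling.* Put
$$\rho=\frac1{2\sqrt{m+1}},\qquad\mu_\ell=\frac1{\sqrt{L\Delta^\ell}},\qquad\kappa=\frac{\rho}{4k2^k8^mL}.$$
Take two copies $t^0,t^1$ of the variable $t$. Let the Euclidean coordinates of $y\in\mathbb R^D$ be $\rho\xi$, $\rho s$ and the numbers $\mu_{|\alpha|}t^\iota_\alpha$. Thus $D\le L^2+mk+4L$. Let $e_\iota$ be the unit vector along the root coordinate of $t^\iota$. Define
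$$f_b(y)=\kappa\big[P_b(\xi,s,t^0)+P_{1-b}(\xi,s,t^1)\big],\qquad f_\circ(y)=\tfrac12\langle e_0,y\rangle_++\tfrac12\langle e_1,y\rangle_+ .$$

Since $1/\mu_\ell\le L$ and $1/\rho>4$, the argument of each neuron of $P_b$ has the form $\langle a,\tilde y\rangle$ with $|a|\le2L+L/\rho+1\le2L/\rho$. The outer coefficients of $P_b$ sum to
$$\sum_{\ell=1}^m8^{\ell-1}k2^{k-1}+2\cdot8^m\le k2^k8^m .$$
By the choice of $\kappa$, the network $f_b$ satisfies (1). Its width is at most $2(k2^kL+2L^3)$.

Let $y_\omega$ be the point with variables $(\xi^\omega,s^\omega,0,0)$, so $|y_\omega|=\frac12$. With $t=t^\iota$, the right-hand side of (8), multiplied by $\kappa$, is an affine function of $y$ that vanishes at $y_\omega$. Write it as $\langle g_{\omega,\iota},y-y_\omega\rangle$. Then $g_{\omega,\iota}=\lambda e_\iota+g'_\omega$, where $\lambda=\kappa\sqrt L$ and $g'_\omega$ involves only the coordinates of $\xi$ and $s$. Using $\sqrt L=4^mk^{m/2}$, $k\ge16$ and $m\ge4$, we get
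$$|g'_\omega|\le\frac{2\cdot4^m\kappa}\rho=\frac{4\sqrt{m+1}}{k^{m/2}}\,\lambda\le\frac\lambda{4(m+1)} .\tag{9}$$
In particular $|g_{\omega,\iota}|\le2\lambda\le\frac14$. Set $x_{\omega,\iota}=y_\omega+g_{\omega,\iota}$.

*Step 5: the four properties.* Property (a) follows from (7) with $\theta=0$. Property (d) holds because the right-hand side of (8) is negative at $y_{\omega'}$.

If $b_\omega=\iota$, the string encoded in copy $\iota$ has bit $0$ at $\omega$. By (8) and (a), $g_{\omega,\iota}\in\partial f_b(y_\omega)$. This is the optimality condition for $T_b(x_{\omega,\iota})=y_\omega$, which proves (b).

Now let $b_\omega\ne\iota$, so the root of copy $\iota$ has label $1$. Write $g=g_{\omega,\iota}$. Let $d\in\mathbb R^D$ be the point at which $t^\iota$ equals the vector of labels of this copy at $\omega$ and all other variables vanish. Then
$$\langle g,d\rangle=\kappa,\qquad|d|^2\le\sum_{\ell=0}^m\Delta^\ell\mu_\ell^2=\frac{m+1}L,$$
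and (7) gives $f_b(y_\omega+\theta d)=0$ for $\theta\in[0,1]$.

Put $w=T_b(x_{\omega,\iota})-y_\omega$. Since $g-w\in\partial f_b(y_\omega+w)$ and $f_b\ge0$, we have $\langle g-w,\theta d-w\rangle\le0$. The choice $\theta=0$ gives $|w|\le|g|\le2\lambda$. The choice $\theta=2\kappa L/(m+1)\le1$ gives
$$\langle g,w\rangle\ge\theta\kappa+|w|^2-\theta\langle w,d\rangle\ge\theta\kappa-\frac{\theta^2|d|^2}4\ge\frac{\lambda^2}{m+1}.$$
By (9), $|\langle g'_\omega,w\rangle|\le\frac{\lambda^2}{2(m+1)}$. Hence $\langle e_\iota,w\rangle\ge\frac\lambda{2(m+1)}$, and (c) holds with margin $\frac\lambda{4(m+1)}$.

*Step 6: parameters.* Given $n$, let $k$ be the power of two with $k\le\log n/\log\log n<2k$. Let $m$ be the least integer with $|\Omega|=(256k^3)^m\ge n$. For large $n$ we have $k\ge16$ and $4\le m=O(\log n/\log\log n)$. So $2^k$ and $16^m$ are $n^{o(1)}$, and $L^3=16^m|\Omega|=n^{1+o(1)}$. The margin is
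$$\gamma_n=\frac{\rho\,L^{-1/2}}{16(m+1)k2^k8^m}=n^{-1/6-o(1)},$$
and the bounds on the dimension and the width follow. Finally, keep only $n$ elements of $\Omega$ and extend each $b$ by zeros. ∎

### A.2 Proofs of Theorems 4.2(i), 4.3 and Remark 4.5

**The distributions.** Take the objects of Theorem 4.1. Let $I$ be uniform on $\Omega$, and let $U$ be independent and uniform on the unit ball. For small $\eta\ge0$, let $p_b$ be the law of $x_{I,b_I}+\eta U$ and $q$ the law of $y_I+\eta U$. The target $q$ does not depend on $b$.

For $\eta=0$, property (b) shows that $(p_b,q)$ is realized by $f_b$.

For $\eta>0$, both measures have densities. Put $g_\omega=x_{\omega,b_\omega}-y_\omega$. By (d), the $1$-strongly convex function $\frac12|y|^2+\max_\omega\langle g_\omega,y-y_\omega\rangle$ has gradient $y+g_\omega$ near $y_\omega$. For small $\eta$ it is therefore an optimal potential, and $T^*(x_{\omega,b_\omega}+v)=y_\omega+v$ for $|v|\le\eta$. Since $f_b$ and $\mathsf{env}_{f_b}$ are $1$-Lipschitz, (b) and (3) give $\mathcal L(f_b)-\mathcal L^*\le2\eta$.

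The next two proofs work for all small $\eta\ge0$, which establishes Remark 4.5.

**Proof of Theorem 4.2(i).** Let $C_0$ be a large absolute constant. Let $n$ be the largest integer with $n\le\varepsilon^{-3}$ and $\gamma_n\ge C_0\sqrt\varepsilon$. Theorem 4.1 gives $n\ge\varepsilon^{-3+o(1)}$. For $N\ge\varepsilon^{-4}$ we have $n/N\le\varepsilon$.

Take $\eta\le\sqrt\varepsilon$ and $p=p_{\mathbf 0}$, with samples $X_i=x_{I_i,0}+\eta U_i$. By (2) and (3), for each $b$ there is $T'_b\in\mathcal T$ with $\|T'_b-T_b\|_p\le2\sqrt\varepsilon$. The networks $0$ and $f_\circ$ lie in $\mathcal F$, so $f_\circ\circ T'_b$ is a difference of two elements of $\mathcal H$. Hence
$$2\mathcal R_{p,N}(\mathcal H)\ge\mathbb E\max_b\frac1N\sum_i\sigma_if_\circ(T'_b(X_i)).$$

Write $f_\circ(T'_b(X_i))=f_\circ(T_b(x_{I_i,0}))+\chi_b(I_i,U_i)$. The $2^n$ functions $\chi_b$ are bounded by $2$ and have $L^2$ norm at most $3\sqrt\varepsilon$. Bernstein's maximal inequality for finite classes (van der Vaart, 1998, Lemma 19.33) gives, with an absolute $C$,
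$$\mathbb E\max_b\Big|\frac1N\sum_i\sigma_i\chi_b(I_i,U_i)\Big|\le C\Big(\sqrt{\frac{\varepsilon n}N}+\frac nN\Big)\le2C\sqrt{\frac{\varepsilon n}N}.$$

For the main term, let $S_\omega=\sum_{i:I_i=\omega}\sigma_i$ and choose $b_\omega=\mathbf 1\{S_\omega>0\}$. By (a)–(c), the main term is at least $\frac{\gamma_n}N\sum_\omega(S_\omega)_+$. We have $\mathbb ES_\omega^2=N/n$ and $\mathbb ES_\omega^4\le4(N/n)^2$. Hölder's inequality and symmetry then give $\mathbb E(S_\omega)_+\ge\frac14\sqrt{N/n}$. For $C_0$ large enough,
$$2\mathcal R_{p,N}(\mathcal H)\ge\Big(\frac{C_0}4-2C\Big)\sqrt{\frac{\varepsilon n}N}\ge\varepsilon^{-1+o(1)}N^{-1/2}.\qquad∎$$

**Proof of Theorem 4.3(i).** Take $n=2N$, $\mathcal F=\{f_b\}$ and $\eta\le\gamma_n/4$. Draw $b$ uniformly at random and let $p=p_b$. Write the output of the estimator as $f_{\hat b}$.

At least $n/2$ indices are absent from the source sample. Condition on the sampled indices, the data and the estimator's randomness. The bits of $b$ at the absent indices are still uniform, so $\hat b_\omega\ne b_\omega$ for at least $n/4$ indices in expectation. By (c), each such index carries mass $1/n$ on which $|T_{\hat b}-T^*|\ge\gamma_n-2\eta\ge\gamma_n/2$. The error averaged over $b$ is thus at least $\gamma_n^2/16\ge N^{-1/3-o(1)}$, and some $b$ attains this average. ∎

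**Proof of Theorem 4.3(ii).** Take $n=2N$, $\eta=0$ and $p=p_{\mathbf 0}$. Let $\hat b$ be the indicator of the indices absent from the source sample. By (a) and (b), both integrals in (5) vanish for $f_{\hat b}$ and for the true network $f_{\mathbf 0}$. Their empirical values therefore agree.

Since $G_f\ge0$, identity (5) also shows that $(f_{\hat b},T_{\hat b})$ is a $\delta$-solution with
$$\delta=\sup_{f\in\mathcal N_K}\int f\,d(T^*_\#\hat p-\hat q).$$
Lemma A.1 and symmetrization give $\mathbb E\delta\le C_K(N^{-1/2}+M^{-1/2})$. By (c), $\|T_{\hat b}-T^*\|_p^2\ge\gamma_n^2/2$. ∎

### A.3 Proof of Theorem 4.4

For a class restricted to a finite set, let $H(t)$ be the logarithm of its covering number at radius $t$ in the maximum norm. A class *shatters* points $z_1,\dots,z_d$ at scale $t$ if there are levels $a_i$ such that, for all signs $\sigma_i$, some $g$ in the class has $\sigma_i(g(z_i)-a_i)\ge t/2$ for every $i$. We use two published results.

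- **Entropy bound** (Rudelson and Vershynin, 2006, Theorem 4.4; see also Foster and Rakhlin, 2019, Lemma 2). For each $\nu\in(0,1)$ there are $c,C>0$ with the following property. Let $t\in(0,1)$ and $d\ge1$. If a $[-1,1]$-valued class on $S$ points shatters at most $d$ points at scale $ct$, then $H(t)\le Cd\log^{1+\nu}(eS/t)$.
- **Dudley's bound** (in the form of Srebro et al., 2010). A class bounded by $B$ on $N$ points has empirical Rademacher complexity at most $4a+12N^{-1/2}\int_a^B\sqrt{H(t)}\,dt$, for every $a\in(0,B]$.

**Reduction to few directions.** Let $\mathcal N'=\{(f+g)/2:f,g\in\mathcal N_K\}\supset\mathcal N_K$. Every $f\in\mathcal N'$ admits a matrix $A$ with
$$\|A\|_F\le1,\qquad|f(y+v)-f(y)|\le|Av| .$$
Indeed, for $f\in\mathcal N_K$ the increment is at most $\sum_l|A_l(v,0)|$. By Cauchy–Schwarz, we may stack the matrices $A_l/\|A_l\|_F^{1/2}$ with $A_l\neq0$ and drop the last column. For a midpoint, stack the two resulting matrices and divide by $\sqrt2$.

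For each $f$, fix such an $A$ and an orthonormal basis of right singular vectors, ordered by decreasing singular value. For $\tau\in(0,1]$, let $r=\min(D,\lceil1/\tau\rceil)$, and let $V_f^\tau$ be the matrix of the first $r$ vectors. Define
$$F_f^\tau(x,u)=\tfrac12|u|^2+f(x+V_f^\tau u),\qquad u_f^\tau(x)=\arg\min_{u\in\mathbb R^r}F_f^\tau(x,u).$$
Then $|u_f^\tau|\le1$. Orthogonally to the range of $V_f^\tau$, the function $f$ is $\sqrt\tau$-Lipschitz. Since $\frac12a^2-\sqrt\tau a\ge-\tau/2$ for all $a$, we obtain
$$\mathsf{env}_f(x)\le\min_uF_f^\tau(x,u)\le\mathsf{env}_f(x)+\tau/2 .\tag{10}$$

Call $(x,u)\mapsto f(x+Vu)$ a *lifted network* if $f\in\mathcal N'$ and $V^\top V=I_r$. Lifting multiplies each $\|A_l\|_F$ by at most $\sqrt2$. By homogeneity, lifted networks lie in the class $\sqrt2\mathcal N'$ on $\mathbb R^{D+r}$. On $\{|x|,|u|\le1\}$ they are bounded by $3$, and by Lemma A.1 they shatter at most $C_Kt^{-2}$ points at scale $t$. On any $S$ such points, the entropy bound gives
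$$H(t)\le C_{K,\nu}\,t^{-2}\log^{1+\nu}(eS/t),\qquad t\in(0,1).\tag{11}$$

**Lemma A.2** (Covering the inner problems). *Let $x_1,\dots,x_n\in\mathcal X$ with $n\ge2$, and let $\tau\in[1/n,1]$. The class $\mathcal N'$ splits into at most $\exp(n^{o(1)}\tau^{-3})$ cells such that, for $f,g$ in one cell and every $x=x_i$,*
$$|\mathsf{env}_f(x)-\mathsf{env}_g(x)|\le2\tau,\qquad F_f^\tau(x,u_g^\tau(x))-\min_uF_f^\tau(x,u)\le2\tau,\qquad|u_f^\tau(x)-u_g^\tau(x)|\le2\sqrt\tau .$$

*Proof.* Take a $\tau/4$-net of the unit ball of $\mathbb R^r$ with at most $(12/\tau)^r$ points. Its product with $\{x_i\}$ has size $S$, where $\log(eS/\tau)\le C\tau^{-1}\log n$. By (11), the lifted networks have a $\tau/4$-cover on this product of logarithmic size at most
$$C_{K,\nu}\,\tau^{-3-\nu}\log^2n\le C_{K,\nu}\,n^\nu(\log n)^2\,\tau^{-3}.$$
As $\nu$ is arbitrary, the smallest such cover has logarithmic size at most $n^{o(1)}\tau^{-3}$.

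Assign each $f$ to a ball of this cover that contains its lift by $V_f^\tau$. For $f,g$ in one cell, the lifts differ by at most $\tau/2$ on the net. They are $1$-Lipschitz in $u$, so $|F_f^\tau(x_i,u)-F_g^\tau(x_i,u)|\le\tau$ whenever $|u|\le1$. This gives the second inequality and, with (10), the first. The third follows from the second by strong convexity. ∎

Let $R=\mathcal R_{p,N}(\{\mathsf{env}_f:f\in\mathcal N'\})$. By Lemma A.2, this class has $H(t)\le N^{o(1)}t^{-3}$ for $t\in[2/N,3]$ on every sample. Dudley's bound with $a=2N^{-1/3}$ gives
$$R\le N^{-1/3+o(1)}.\tag{12}$$

**Proof of Theorem 4.4.** *The outer problem.* Since $T_f\in\mathcal T$ for every $f\in\mathcal F$, the network $\hat f$ is a $\delta$-minimizer of $\widehat{\mathcal L}(f)$. For each fixed $f$ we have $\mathbb E\widehat{\mathcal L}(f)=\mathcal L(f)$. By (2), (3) and symmetrization,
$$\tfrac12\mathbb E\|T_{\hat f}-T^*\|_p^2\le\mathbb E\mathcal L(\hat f)-\mathcal L^*\le\mathcal E^A_{Out}+\mathbb E\delta+2R+2\mathcal R_{q,M}(\mathcal F).$$

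*The inner problem.* Write $\hat T=T_g$ with $g\in\mathcal F$. To avoid the class $\mathcal H$, consider
$$\Gamma(x)=\mathsf{env}_{(\hat f+g)/2}(x)-\tfrac12\mathsf{env}_{\hat f}(x)-\tfrac12\mathsf{env}_g(x)=\min_y\tfrac12\big[G_{\hat f}(x,y)+G_g(x,y)\big].$$
Inequality (2) and the choice $y=T_g(x)$ give
$$\tfrac18|T_{\hat f}(x)-T_g(x)|^2\le\Gamma(x)\le\tfrac12G_{\hat f}(x,T_g(x)).$$
The upper bound implies $\int\Gamma\,d\hat p\le\delta/2$. Symmetrizing the three envelopes gives $\mathbb E\int\Gamma\,d(p-\hat p)\le4R$. Hence $\mathbb E\|\hat T-T_{\hat f}\|_p^2\le4\,\mathbb E\delta+32R$.

Combining the two estimates,
$$\mathbb E\|\hat T-T^*\|_p^2\le4\mathcal E^A_{Out}+12\,\mathbb E\delta+72R+8\mathcal R_{q,M}(\mathcal F).$$
It remains to apply (12) and Lemma A.1. ∎

### A.4 Proof of Theorem 4.2(ii)

Put $\tau=\varepsilon/4$. For $\varepsilon\le\frac12$ and $N\ge\varepsilon^{-4}$ we have $\tau\ge1/N$.

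*Step 1: the class of maps.* For $f,g\in\mathcal N_K$, let
$$\ell_{f,g}(x)=F_f^\tau(x,u_g^\tau(x))-\min_uF_f^\tau(x,u)\in[0,3].$$
Choose $f_1,f_2,\dots\in\mathcal N_K$, for as long as possible, so that $\int\ell_{f_j,f_i}\,dp>3\tau$ whenever $i<j$.

Suppose that $J\ge2$ networks have been chosen. Draw $n=\lceil9\tau^{-2}\log J\rceil$ points from $p$. By Hoeffding's inequality, the empirical mean of a given $\ell_{f_j,f_i}$ is at most $2\tau$ with probability at most $J^{-2}$. So on some sample all these means exceed $2\tau$. For that sample, the $f_j$ lie in distinct cells of Lemma A.2. Thus for every $\nu\in(0,1)$,
$$\log J\le C_{K,\nu}(\tau^{-2}\log J)^\nu\,\tau^{-3}.$$
The process therefore stops, with $\log J\le\tau^{-3-o(1)}\le N^{o(1)}\varepsilon^{-3}$.

Let $\mathcal U=\{u_{f_j}^\tau:j\le J\}$ and
$$\mathcal T=\{x\mapsto x+Vu(x):u\in\mathcal U,\ V^\top V=I_r\}.$$
These maps take values in $\mathcal Y$. Like $T_f$, they are continuous and piecewise affine, so they are ReLU networks. Every $f\in\mathcal N_K$ has $\int\ell_{f,f_j}\,dp\le3\tau$ for some $j$. Taking $V=V_f^\tau$ and using (3) and (10), we get $\mathcal E^A_{In}\le3\tau+\tau/2\le\varepsilon$.

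*Step 2: its complexity.* Fix $N$ sample points, and pad vectors with zeros when their lengths differ. For $\tau'\in[\tau,1]$, the function $F_f^{\tau'}$ is a restriction of $F_f^\tau$. By (10) and strong convexity, $|u_f^{\tau'}-u_f^\tau|\le\sqrt{\tau'}$. So if $f,g$ share a cell of Lemma A.2 at scale $\tau'$, then $|u_f^\tau-u_g^\tau|\le4\sqrt{\tau'}$ on the sample.

Use this with $\tau'=t^2/16$ when $t\ge4\sqrt\tau$, and use the bound on $\log J$ otherwise. It follows that, for $t\le4$, the class $\mathcal U$ has a $t$-cover on the sample, with centers in $\mathcal U$, of logarithmic size at most $N^{o(1)}\max(t,\sqrt\varepsilon)^{-6}$.

Every element of $\mathcal H$ has the form
$$h(x)=\tfrac12|x|^2-\tfrac12|u(x)|^2-f(x+Vu(x)),$$
which is $2$-Lipschitz in $u(x)$. For each center $u$, cover the last term by applying (11) to the $N$ points $(x_i,u(x_i))$. The class $\mathcal H$ is bounded by $4$, and for $N^{-1/2}\le t\le4$ we obtain
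$$H(t)\le N^{o(1)}\big[\max(t,\sqrt\varepsilon)^{-6}+t^{-2}\big].$$
Since $\int_0^\infty\max(t,\sqrt\varepsilon)^{-3}dt=\frac3{2\varepsilon}$, Dudley's bound with $a=N^{-1/2}$ gives $\mathcal R_{p,N}(\mathcal H)\le\varepsilon^{-1}N^{-1/2+o(1)}$. ∎

### A.5 Proof of Proposition 4.6

*Upper bound.* Let $\hat p$ now be the empirical measure of the $N$ training points together with an independent test point. Let $\hat f$ be the output of the rule. By exchangeability and (2),
$$\mathbb E\|\tilde T-T^*\|_p^2=\mathbb E\int|T_{\hat f}-T^*|^2d\hat p\le2\,\mathbb E\int G_{\hat f}(x,T^*(x))\,d\hat p .$$
For any fixed $f\in\mathcal F$, identity (5) gives
$$\int G_{\hat f}(x,T^*(x))\,d\hat p\le\int G_f(x,T^*(x))\,d\hat p+\int(f-\hat f)\,d(\hat q-T^*_\#\hat p)+\delta .$$
The expectation of the right-hand side is at most $\mathcal L(f)-\mathcal L^*+2\mathcal R_{q,N+1}(\mathcal F)+2\mathcal R_{q,M}(\mathcal F)+\delta$. Take the infimum over $f$ and apply Lemma A.1.

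*Lower bound.* Let $f_\pm(y)=\frac14|y\mp\frac14|$. Both best responses send $-\frac12$ to $-\frac14$ and $\frac12$ to $\frac14$, while $T_{f_\pm}(0)=\pm\frac14$. We use sources supported on $(-\frac12,0,\frac12)$ with mass $a\le\frac18$ at $0$, in two ways.

- Let both hypotheses have source masses $(\frac{1-a}2,a,\frac{1-a}2)$, with $a=\frac1{8\sqrt M}$. The targets give mass $\frac{1\pm a}2$ to the point $\frac14$.
- Let the source masses be $(\frac12,a,\frac12-a)$ for $f_+$ and $(\frac12-a,a,\frac12)$ for $f_-$, with $a=\frac1{8\sqrt N}$. The targets coincide.

In each case only one marginal differs between the hypotheses, and its Kullback–Leibler divergence is at most $8a^2$. The laws of the data thus have divergence at most $\frac18$. By Pinsker's inequality, their total variation distance is at most $\frac14$.

Under one of the hypotheses, any estimate of $T^*(0)$ is therefore off by at least $\frac14$ with probability at least $\frac38$. The expected squared error is at least $3a/128$. Taking the larger of the two values of $a$ proves the claim. ∎
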